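# Every Hidden State Counts: A Strict Complexity Hierarchy for the (Many) Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For weighted automata and decision trees, Marzouk, Bassan, Katz and de la Higuera extended polynomial-time interventional SHAP from empirical distributions to all hidden Markov models (HMMs). We show that for other model classes this extension can fail at any prescribed number of hidden states. For each $k\ge1$ we construct a class of Boolean classifiers whose interventional SHAP values are tractable under all empirical distributions, all product distributions and all HMMs with at most $k$ states, but #P-hard under every fixed nondegenerate HMM with more states. These classifiers are themselves automata, which read the features in a permuted order. At the bottom of the hierarchy, we construct a class for which baseline SHAP is tractable at every input and every baseline, while interventional SHAP is #P-hard under the uniform distribution. Together, the results determine all tractability implications among fourteen of the sixteen problems in those authors' taxonomy.

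**Table 1.** Complexity of interventional SHAP. New results are in bold.

| Model class | Any baseline, EMP | IND | HMMs with $\le k$ states | Any nondegenerate HMM with $>k$ states |
|---|---|---|---|---|
| Weighted automata, decision trees | PTIME | PTIME | PTIME | PTIME |
| $\mathcal M_k$ | **PTIME** | **PTIME** | **PTIME** | **#P-H** |
| $\mathcal M_0$ | **PTIME** | **#P-H** | **#P-H** | not studied |

The cost of a SHAP explanation depends on how missing features are filled in. They may be copied from one baseline, sampled from a dataset, or generated by a probabilistic model. Marzouk et al. (2025a) compared these choices systematically. They proved that for weighted automata, decision trees and related models, interventional SHAP remains tractable all the way to HMMs. Marzouk et al. (2025b) extended this to tensor trains.

In the resulting picture, baseline and interventional SHAP are never separated. Each model class studied is either hard for a single baseline or easy for every HMM. One direction has a general explanation, since baseline SHAP reduces to interventional SHAP (Marzouk et al., 2025a, Proposition 7). A converse, even a partial one, would upgrade SHAP algorithms to richer distributions without looking inside the model. We show that no converse holds, even for the addition of one hidden state.

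**Our contributions.**

- In Section 2 we show that the boundary of tractability can lie at any number of hidden states.
- In Section 3 we show that tractability for all baselines does not extend to the uniform distribution, which is a one-state HMM.
- In Section 4 we derive the complete order among fourteen SHAP problems.

### Key Takeaways

1. **The hidden-state hierarchy is strict.** Unless FP = #P, an algorithm for all $k$-state HMMs gives no general algorithm for even one nondegenerate HMM with $k+1$ states.
2. **Baseline SHAP can be strictly easier than interventional SHAP.** This happens for Boolean functions of uniform bits.
3. **Global baseline SHAP can be strictly harder than local baseline SHAP.** It obeys the same hierarchy as local interventional SHAP.

The main text gives the constructions, and the appendix contains the remaining proofs.

## 1 Background

### 1.1 Model Types

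A model is a function $f:\{0,1\}^n\to\mathbb Q$, with a representation that can be evaluated in polynomial time. An *ordered diagram* is a layered deterministic automaton that reads each feature once, in a fixed order, and has rational outputs. With Boolean outputs it is an OBDD.

Both constructions turn signed functions into classifiers in the same way. Let $\chi$ take values $\pm1$. Let the functions $f_a$ have disjoint supports and satisfy $f_a(y)\in\{0,\chi(y)\}$. Then
$$F=\tfrac12(1-\chi)+\sum_a f_a\tag{1}$$
takes values in $\{0,1\}$.

### 1.2 Distributions

EMP and IND denote the empirical and product distributions. An HMM with $d$ states has an initial distribution $\alpha$, a stochastic matrix $T$, and a diagonal matrix $O$ listing each state's probability of emitting 1. All parameters are rational. With $A_1=OT$ and $A_0=(I-O)T$, the probability of a prefix $y$ is $\alpha^\top A_y\mathbf 1$, where $A_y=A_{y_1}\cdots A_{y_n}$.

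We write $\mathrm{HMM}_k$ for the HMMs with at most $k$ states.

**Definition 1.** An HMM is *nondegenerate* if $T$ is invertible with positive entries and the diagonal entries of $O$ are distinct.

Almost every choice of parameters is nondegenerate.

### 1.3 Shapley Values

Baseline SHAP, $\phi^B_i(f,x,z)$, is the Shapley value of feature $i$ in the game $S\mapsto f(x_S;z_{\bar S})$. Interventional SHAP is
$$\phi^I_i(f,x,P)=\mathbb E_{z\sim P}\,\phi^B_i(f,x,z).$$
Conditional SHAP uses the game $S\mapsto\mathbb E_P[f(z)\mid z_S=x_S]$. The global version of each variant is its mean over $x\sim P$.

We use the problem names of Marzouk et al. (2025a), such as LOC-I-SHAP$(\mathcal M,\mathcal P)$. Hardness is under polynomial-time Turing reductions.

For bits $a,c$, define
$$W_{a,c}(t)=(1-t)A_c+t\,[a=c]\,(A_0+A_1).$$
Suppose each feature $j$ joins $S$ independently with probability $t_j$. The interventional game under an HMM then has expected value
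$$\sum_y f(y)\;\alpha^\top W_{x_1,y_1}(t_1)\cdots W_{x_n,y_n}(t_n)\,\mathbf 1.\tag{2}$$
By Owen's (1972) formula, $\phi^I_i$ is obtained by differentiating (2) in $t_i$, setting every $t_j=t$, and integrating over $t\in[0,1]$.

For a function $h$ on $\{0,1\}^b$ and a word $x\in\{0,1\}^b$, we write
$$W_x[h](t)=\sum_y h(y)\,W_{x_1,y_1}(t)\cdots W_{x_b,y_b}(t).$$

An ordered diagram is a weighted automaton in its own reading order, and a product distribution is an HMM in every order. Theorem 1 of Marzouk et al. (2025a) therefore gives the following.

**Lemma 1.** *For ordered diagrams, baseline SHAP and interventional SHAP under EMP and IND are computable in polynomial time. If the diagram reads from left to right, the same holds under all HMMs.*

## 2 When One More Hidden State Makes SHAP Hard

**Theorem 1.** *For every $k\ge1$ there is a class $\mathcal M_k$ of Boolean classifiers, convertible to OBDDs in polynomial time, such that:*

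1. *LOC-I-SHAP$(\mathcal M_k,\mathcal P)$ is solvable in polynomial time for $\mathcal P\in\{\mathrm{EMP},\mathrm{IND},\mathrm{HMM}_k\}$;*
2. *LOC-I-SHAP$(\mathcal M_k,\{P\})$ is #P-hard for every fixed nondegenerate HMM $P$ with more than $k$ states.*

The idea is to encode a bit so that a small HMM can detect at most one of its two values, whichever input is being explained. A larger HMM will detect both.

**Definition 2.** A word $x$ *annihilates* $h$ if $W_x[h]$ vanishes identically in $t$ and in the entries of two arbitrary $k\times k$ matrices $A_0,A_1$. A *$k$-lock* is a pair $h_0,h_1:\{0,1\}^b\to\{-1,0,1\}$ such that every $x\in\{0,1\}^b$ annihilates $h_0$ or $h_1$.

At $t=1$ we have $W_x[h]=h(x)(A_0+A_1)^b$. So $h(x)=0$ whenever $x$ annihilates $h$, and the two functions of a lock have disjoint supports.

**Lemma 2.** *For a nondegenerate HMM with $d$ states, there is an $\ell$ such that the matrices $A_u$ with $|u|=\ell$ span $\mathbb Q^{d\times d}$.*

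**Lemma 3.** *Let $P$ be a nondegenerate HMM with more than $k$ states. There are a $k$-lock $(h_0,h_1)$ and a word $x^\circ$ such that, with the matrices of $P$, neither $W_{x^\circ}[h_0](t)$ nor $W_{x^\circ}[h_1](t)$ is identically zero.*

**The class $\mathcal M_k$.** A model is specified by:

- a $k$-lock $(h_0,h_1)$ of some length $b$, given by truth tables;
- a perfect matching on $N$ *sites*;
- tables $\lambda_j:\{0,1\}\times\{0,1\}^\ell\times\{0,1\}^\ell\to\mathbb N$ for $j\in[N]$, and a target $\tau$, with numbers written in unary;
- a word $e$.

Write the input as $y=(u_1y_1v_1)\cdots(u_Ny_Nv_N)\,y_*$, where $|u_j|=|v_j|=\ell$, $|y_j|=b$ and $|y_*|=|e|$. For $\beta\in\{0,1\}^N$, put
$$f_\beta(y)=\prod_{j=1}^N h_{\beta_j}(y_j)\cdot\Big[\sum_j\lambda_j(\beta_j,u_j,v_j)=\tau\Big]\cdot[y_*=e].$$
Call $\beta$ a *cover* if it has a 1 in every matched pair.

Let $s$ equal $h_0+h_1$ where this is nonzero, and 1 elsewhere. Put $\chi(y)=\prod_j s(y_j)$. The classifier is
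$$F=\tfrac12(1-\chi)+\sum_{\beta\text{ a cover}}f_\beta,$$
which is Boolean by (1).

**Proposition 1.** *Models in $\mathcal M_k$ can be converted to OBDDs in polynomial time, and part 1 of Theorem 1 holds.*

The reason is that under a $k$-state HMM, at most two of the exponentially many terms $f_\beta$ contribute.

**Proposition 2.** *For every nondegenerate $P$ with more than $k$ states, counting vertex covers reduces to LOC-I-SHAP$(\mathcal M_k,\{P\})$.*

Counting vertex covers, or equivalently the solutions of a monotone 2-CNF, is #P-hard (Valiant, 1979). Theorem 1 follows. The proofs are in Appendix C.

## 3 When Baseline SHAP Is Easy and Interventional SHAP Is Hard

**Theorem 2.** *There is a class $\mathcal M_0$ of Boolean classifiers for which LOC-B-SHAP is solvable in polynomial time, while model counting and LOC-I-SHAP under the uniform distribution are #P-hard.*

Given $x$ and $z$, let $Y^t$ take each bit independently from $x$ with probability $t$, and from $z$ otherwise. Put
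$$\Lambda(f;x,z)=\int_0^1\mathbb E f(Y^t)\,dt.$$
Owen's formula gives
$$\phi^B_i(f,x,z)=\Lambda(f;x,z^{i\leftarrow x_i})-\Lambda(f;x^{i\leftarrow z_i},z).\tag{3}$$

We need exponentially many functions of nonzero mean, of which each pair $(x,z)$ detects only a few. Unlike in Section 2, the integrand cannot be made to vanish: when $x$ and $z$ are complementary, $Y^{1/2}$ is uniform. The cancellation must come from the integral over $t$.

We use two tools. The first is a standard list-decodable code over $\Gamma=\mathbb F_{64}$.

**Lemma 4.** *For positive integers $m$ and $1/\varepsilon$, there is a map $c:\{0,1\}^m\to\Gamma^J$, with $J\ge m$ even, computable in time $\mathrm{poly}(m/\varepsilon)$, such that:*

1. *for $w\ne w'$, every element of $\Gamma$ occurs in $c(w)-c(w')$;*
2. *given sets $T_1,\dots,T_J\subseteq\Gamma$, one can list in time $\mathrm{poly}(m/\varepsilon)$ all $w$ with*
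$$\Big|\#\{j:c_j(w)\in T_j\}-\sum_j|T_j|/64\Big|>\varepsilon J.$$

The second supplies the cancellation. Put $V(v)=(1-v)(1-v^2)$.

**Lemma 5.** *Let $D\ge1$, $L\ge26D$, $N=2(L+D)$ and $\Delta=24D+3$. In time $\mathrm{poly}(N)$ one can find integers $\gamma_0\ne0,\gamma_1,\dots,\gamma_\Delta$, of magnitude $N^{O(D)}$, such that the polynomials*
$$U_j(v)=\sum_{d=j}^{\Delta}\gamma_d\binom{L}{d-j}(-v)^{d-j}$$
*satisfy*
$$\int_0^1s^{2i}\,V(s^2)^L\,U_j(s^2)\,ds=0\qquad(0\le i\le4D,\ 0\le j\le D).$$

**The grid.** Let $c'$ be the code of Lemma 4 with parameter $1/9$ and length $J_1$. Let $c''$ be the code with parameter $\varepsilon=1/(mJ_1)$ and length $J_2$.

Arrange $N=J_1J_2$ blocks of four features in $J_2$ rows and $J_1$ columns. A word $w\in\{0,1\}^m$ assigns block $(r,j)$ the symbol $c''_r(w)+c'_j(w)$. Put
$$D=\lceil5\varepsilon N\rceil=\lceil5J_2/m\rceil,\qquad L=N/2-D.$$

**The blocks.** Identify the additive group of $\Gamma$ with $\mathbb F_2^2\times\mathbb F_2^4$. A symbol then consists of a position $p$ in the block and a mask $\mu\in\{0,1\}^4$.

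The four positions form two fixed pairs. Let $p'$ be the partner of $p$, and call the other pair $\{l,l'\}$ the *share pair*. The contents $y$ of a block are *admissible* if they pass the two checks
$$y_p=\mu_p,\qquad y_l\oplus y_{l'}=\mu_l\oplus\mu_{l'}.$$
The *payload* of the block is $\xi=(-1)^{y_{p'}\oplus\mu_{p'}}$.

**The functions.** With $e_d$ the elementary symmetric polynomials, define
$$u_w(y)=\sum_{d=0}^\Delta\gamma_d\,e_{2d}(\xi_1,\dots,\xi_N).$$
We have $|u_w|\le N^{O(D)}$ and $D\log N=o(J_2)$. Take $m$ large enough that $L\ge26D$ and $|u_w|\le2^{J_2-1}$.

Let $\sigma_r(y)$ be the parity of the first bits of all pairs in row $r$. Put $\chi=(-1)^{\sigma_1}$, and let $C(y)$ be the integer with binary digits $\sigma_2,\dots,\sigma_{J_2}$. Define
$$h_w(y)=\chi(y)\cdot[\text{all blocks are admissible for }w]\cdot[\,C(y)<\chi(y)u_w(y)\,].$$

**Proposition 3.**

1. *The functions $h_w$ have disjoint supports. Each is a sum of $N+1$ ordered diagrams that can be built in polynomial time.*
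2. *Under the uniform distribution, every $h_w$ has mean $\gamma_0\,4^{-N}2^{-J_2}\neq0$.*
3. *Given $x$ and $z$, one can compute in polynomial time a list containing every $w$ with $\Lambda(h_w;x,z)\ne0$.*

The two lemmas and the proposition are proved in Appendix D.

*Proof of Theorem 2.* For a CNF $g$ on $m$ variables, let
$$F_g=\tfrac12(1-\chi)+\sum_{w:\,g(w)=1}h_w.$$
This is a Boolean function of $n=4N=\mathrm{poly}(m)$ features, which we represent by $g$. These functions form $\mathcal M_0$.

By (3) and part 3, only polynomially many listed terms contribute to a given baseline SHAP value. Their contributions, and that of $\chi$, are computed by Lemma 1. Taking $x=z$ in part 3 shows that $F_g$ can also be evaluated in polynomial time.

Under the uniform distribution,
$$\mathbb E F_g=\tfrac12+\gamma_0\,4^{-N}2^{-J_2}\,|g^{-1}(1)|,$$
so model counting is #P-hard. The identity $\sum_i\phi^I_i=F_g(x)-\mathbb EF_g$ transfers the hardness to interventional SHAP. ∎

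The construction also gives an unconditional lower bound. Let $g$ be an arbitrary Boolean function. Each baseline query depends on $\mathrm{poly}(m)$ values of $g$, while the mean depends on all $2^m$. A deterministic algorithm therefore needs $2^{n^{\Omega(1)}}$ calls to a baseline SHAP oracle to compute uniform SHAP exactly.

## 4 Generalized Complexity Relations

The taxonomy of Marzouk et al. (2025a) has two scopes, three variants and three distribution classes. It yields sixteen problems, since local baseline SHAP takes no distribution. Two of them, LOC-C-SHAP under EMP and under HMM, are hard already for decision trees (Van den Broeck et al., 2022).

We place the other fourteen in four tiers. As usual, conditional and interventional SHAP are identified under IND.

| Tier | Problems |
|---|---|
| 0 | GLO-I and GLO-C, under EMP, IND or HMM |
| 1 | LOC-B; LOC-I and GLO-B under EMP |
| 2 | LOC-I, LOC-C and GLO-B under IND |
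| 3 | LOC-I and GLO-B under HMM |

**Corollary 1.** *Assume P ≠ NP, and let $X$ and $Y$ be two of these problems. Tractability of $X$ implies tractability of $Y$ for every model class if and only if the tier of $Y$ is at most that of $X$.*

*Proof.* The equivalences within tiers are elementary. The map $S\mapsto[n]\setminus(S\cup\{i\})$ preserves the Shapley weights and shows that
$$\phi^B_i(f,x,z)=-\phi^B_i(f,z,x).$$
Hence global baseline SHAP at $z$ equals $-\phi^I_i(f,z,P)$, and global interventional SHAP is zero. Global conditional SHAP is also zero, because every conditional expectation has mean $\mathbb E f$. Under EMP, interventional SHAP is an average of baseline values.

Point masses are product distributions, and product distributions are HMMs. So each tier reduces to the next.

Tier 1 is NP-hard for tree-ensemble classifiers (Marzouk et al., 2025a, Theorem 4). Theorem 2 separates tiers 1 and 2, and Theorem 1 separates tiers 2 and 3. ∎

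## Conclusion

The known SHAP algorithms for HMMs rely on the structure of the model, and cannot be derived in general from tractability under simpler distributions. Tractability can stop at empirical distributions, at product distributions, or at any number of hidden states.

# Appendix

## A Limitations and Future Work

The separating classes are built for the purpose, and their constants are large. The results concern exact computation; additive approximation by sampling remains easy.

Theorem 1 needs some hypothesis on $P$, since mixtures of $k$-state HMMs are tractable by linearity. Our proof uses only the conclusion of Lemma 2, and we do not classify the HMMs for which that conclusion fails.

Our HMMs use the same parameters at every position, as in the sequential setting of Marzouk et al. (2025a). We do not know whether $k$ and $k+1$ states can be separated for position-dependent HMMs when $k\ge2$.

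## B Extended Related Work

**Separations.** The closest work is that of Broadrick et al. (2025), who separate tractable marginalization from stronger forms of it. Hardness caused by incompatible variable orders is also known (Khosravi et al., 2019), as is the tractability of SHAP for OBDDs under product distributions (Arenas et al., 2023). Locks add the ability to switch this hardness off for every HMM up to a chosen size. We know of no earlier hierarchy of this kind.

**Shapley values and counting.** Van den Broeck et al. (2022) proved that SHAP over all product distributions is equivalent to computing expectations. Motivated by a question of Deutch et al. (2022), Kara et al. (2024) proved that Shapley values at the all-zero baseline are equivalent to model counting for classes closed under OR-substitution. Theorem 2 shows that this closure assumption cannot be dropped, even when every input and every baseline may be queried.

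**Borrowed tools.** Matrix identities were used for identity testing by Bogdanov and Wee (2005). The property in Lemma 2 is called injectivity for matrix product states. The counting step in Lemma 3 is the pigeonhole argument behind Siegel's lemma. Lemma 4 concatenates Reed–Solomon and Hadamard codes, viewed as an extractor code (Ta-Shma and Zuckerman, 2004). Lemma 5 adapts Rodrigues' construction of orthogonal polynomials.

## C Proofs for Section 2

### C.1 Proof of Lemma 2

Let $S_\ell$ be the span of the $A_u$ with $|u|=\ell$, and put $R_\ell=S_\ell T^{-\ell}$. Since $T$ and $OT$ lie in $S_1$, the spaces $R_\ell$ increase with $\ell$ and contain $I$ and $O$. Choose $\ell$ beyond the point where they stabilize, and call the limit $R$.

The space $S_{2\ell}$ is spanned by products of two elements of $S_\ell$. Hence $R$ is spanned by the products $XY$ with $X\in R$ and $Y\in T^\ell RT^{-\ell}$. Taking $X=I$ and comparing dimensions gives $T^\ell RT^{-\ell}=R$. So $R$ is an algebra.

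The entries of $O$ are distinct, so $R$ contains every diagonal matrix unit $E_{ii}$. It therefore contains
$$E_{ii}\,T^\ell E_{aa}T^{-\ell}\,E_{jj}=(T^\ell)_{ia}(T^{-\ell})_{aj}\,E_{ij}.$$
The first scalar is positive, and the second is nonzero for some $a$. Thus $R$, and with it $S_\ell$, is the whole matrix space. ∎

### C.2 Proof of Lemma 3

**A function annihilated by one word.** The Amitsur–Levitzki theorem (1950) states that
$$\mathrm{St}(X_1,\dots,X_{2k})=\sum_\pi\mathrm{sgn}(\pi)\,X_{\pi(1)}\cdots X_{\pi(2k)}$$
vanishes on $k\times k$ matrices over any commutative ring. It does not vanish on larger matrices: on $E_{11},E_{12},E_{22},\dots,E_{kk},E_{k,k+1}$, only the displayed order has a nonzero product.

By Lemma 2 and multilinearity, there are words $u_1,\dots,u_{2k}$ of length $\ell$ such that $H=\mathrm{St}(A_{u_1},\dots,A_{u_{2k}})\ne0$ for the matrices of $P$. These words are distinct because $\mathrm{St}$ is alternating.

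Lemma 2 also gives a word $v$ of length $\ell$ with $\mathrm{tr}(HA_v)\ne0$. In particular, $HA_v$ is not nilpotent. Put $b_0=(2k+1)\ell$ and
$$Z(y)=\sum_\pi\mathrm{sgn}(\pi)\,[\,y=u_{\pi(1)}\cdots u_{\pi(2k)}v\,].$$
When $x=0^{b_0}$, each word $u_a$ contributes the same matrix to $W_x[Z]$ whichever slot it occupies. So $0^{b_0}$ annihilates $Z$.

**The function $h_0$.** Put $b=rb_0$, and let $h_0$ be the product of $r$ copies of $Z$ on consecutive segments. Any word with an all-zero segment annihilates $h_0$. The set $X$ of words that do not annihilate $h_0$ therefore satisfies
$$|X|\le(1-2^{-b_0})^r\,2^b.$$

**The function $h_1$.** To each $h:\{0,1\}^b\to\{0,1\}$, associate the tuple $(W_x[h])_{x\in X}$, formed with $k\times k$ matrices of indeterminates.

Each matrix entry is an integer polynomial in $2k^2+1$ variables. Its degree in each variable is at most $b$, and its coefficients have magnitude at most $(8k)^b$. The base-2 logarithm of the number of possible tuples is thus at most
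$$|X|\cdot k^2(b+1)^{2k^2+1}\log_2\big(2(8k)^b+1\big).$$
For large $r$ this is less than $2^b$, so two different functions have the same tuple.

Let $h_1$ be their difference. It is nonzero, takes values in $\{-1,0,1\}$, and is annihilated by every $x\in X$. Hence $(h_0,h_1)$ is a $k$-lock.

**The word $x^\circ$.** Choose $x^\circ$ with $h_1(x^\circ)\ne0$. With the matrices of $P$,
$$W_{x^\circ}[h_0](0)=(HA_v)^r\ne0,\qquad W_{x^\circ}[h_1](1)=h_1(x^\circ)\,T^b\ne0.\qquad∎$$

### C.3 Proof of Proposition 1

To evaluate $F$, read the sites one matched pair at a time, and then read $y_*$. Store the bits of the current pair, the running sum of labels, the running value of $\chi$, and whether any test has failed. This suffices because $y_j$ determines the only possible value of $\beta_j$.

The number of stored configurations is polynomial in the size of the tables. So $F$ has a polynomial-size OBDD, and Lemma 1 covers EMP and IND.

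Now take an HMM with at most $k$ states, an input $x$ and a feature $i$. Pad the matrices with zeros to size $k\times k$.

Consider a site $j$ whose segment $y_j$ does not contain feature $i$, and let $x^{(j)}$ be the corresponding segment of $x$. The function $f_\beta$ depends on $y_j$ only through the factor $h_{\beta_j}(y_j)$. Summing over $y_j$ in Owen's integrand therefore produces the matrix factor $W_{x^{(j)}}[h_{\beta_j}](t)$.

This factor is identically zero for at least one value of $\beta_j$, which we find by direct computation. At most one site is exempt. So all but at most two known vectors $\beta$ satisfy $\phi^I_i(f_\beta)=0$.

For a fixed $\beta$, the function $f_\beta$ has a polynomial-size diagram that reads from left to right, and so does $\chi$. Lemma 1 and linearity finish the proof. ∎

### C.4 Proof of Proposition 2

**Constants depending only on $P$.** Take $\ell$, the lock and $x^\circ$ from Lemmas 2 and 3. Choose a rational $t_0$ such that:

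- the matrices $H_a=W_{x^\circ}[h_a](t_0)$, for $a\in\{0,1\}$, are nonzero;
- the matrices $B_u=W_{0,u_1}(t_0)\cdots W_{0,u_\ell}(t_0)$ span $\mathbb Q^{d\times d}$.

The second condition holds at $t_0=0$, so each condition excludes only finitely many values. For each $a$, the products $B_uH_aB_v$ then span $\mathbb Q^{d\times d}$.

Since $\alpha^\top\mathbf 1=1$ and $d\ge2$, there are vectors $l_0=\alpha$, $l_1$, $r_0=\mathbf 1$, $r_1$ with $l_p^\top r_q=[p=q]$. For all $a,p,q\in\{0,1\}$, fix rational coefficients such that
$$\sum_{u,v}c^{a,p,q}_{u,v}\,B_uH_aB_v=r_p\,l_q^\top.\tag{4}$$
Let $\rho_1,\dots,\rho_\kappa$ be the distinct values among these coefficients.

**Encoding a graph.** Let $G$ be a graph without isolated vertices. Create one site for each incident vertex–edge pair, and list the sites vertex by vertex. Match the two sites of each edge.

Define $c_j(a,u,v)=c^{a,p,q}_{u,v}$, where:

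- $p=0$ if $j$ is the first site of its vertex, and $p=a$ otherwise;
- $q=0$ if $j$ is the last site of its vertex, and $q=a$ otherwise.

For $\beta\in\{0,1\}^N$, multiply the corresponding matrices (4) in site order. The product is $\mathbf 1\alpha^\top$ if $\beta$ is constant on the sites of each vertex, and zero otherwise. The covers $\beta$ with this property correspond exactly to the vertex covers of $G$.

Set $\lambda_j(a,u,v)=(N+1)^{\iota-1}$ when $c_j(a,u,v)=\rho_\iota$. A sum $\tau$ of $N$ labels records how often each $\rho_\iota$ occurs. It therefore determines the product $\omega(\tau)$ of the coefficients. There are polynomially many such sums, each of polynomial magnitude.

Let $g_\tau=\sum_{\beta\text{ a cover}}f_\beta$, with target $\tau$ and empty suffix. Put $x=(0^\ell x^\circ0^\ell)^N$ and
$$\Psi_\tau(t)=\alpha^\top W_x[g_\tau](t)\,\mathbf 1.$$
By construction,
$$\sum_\tau\omega(\tau)\,g_\tau(y)=\sum_{\beta\text{ a cover}}\ \prod_jc_j(\beta_j,u_j,v_j)\,h_{\beta_j}(y_j).$$
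Applying (4) site by site gives
$$\sum_\tau\omega(\tau)\,\Psi_\tau(t_0)=\#\{\text{vertex covers of }G\}.\tag{5}$$

**Recovering $\Psi_\tau$ from SHAP values.** Take the model with target $\tau$ and a suffix $e$ of length $r\ge1$. Ask for the SHAP value of its last feature at the input $x\bar e$, where $\bar e$ is the complement of $e$.

The term $(1-\chi)/2$ does not depend on that feature and contributes nothing. Since $W_{\bar a,a}(t)=(1-t)A_a$, Owen's formula shows that the answer is
$$-\int_0^1(1-t)^{r-1}\,\alpha^\top W_x[g_\tau](t)\,A_e\mathbf 1\;dt.$$

We have $\sum_{|e|=r}A_e\mathbf 1=T^r\mathbf 1=\mathbf 1$. So $\mathbf 1$ is a linear combination of at most $d$ vectors $A_e\mathbf 1$ with $|e|=r$. We find these in polynomial time by prepending one letter at a time and keeping a basis.

Thus at most $d$ queries give $\int_0^1(1-t)^{r-1}\Psi_\tau(t)\,dt$. As $\deg\Psi_\tau\le|x|$, the values for $r=1,\dots,|x|+1$ determine $\Psi_\tau$ through a nonsingular Hilbert system. Equation (5) completes the reduction. ∎

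## D Proofs for Section 3

### D.1 Proof of Lemma 4

We use the theorem of Guruswami and Sudan (1999) in the following form. Given $K$ distinct points in $\mathbb F_Q^2$, all polynomials of degree at most $m$ that pass through more than $\sqrt{mK}$ of them can be listed in time $\mathrm{poly}(K,Q)$.

Let $Q$ be the least power of 64 with $Q\ge2^{11}m/\varepsilon^4$, and let $\mathrm{Tr}:\mathbb F_Q\to\Gamma$ be the trace. Put $p_w(X)=\sum_iw_iX^{i-1}$ and
$$c_{a,b}(w)=\mathrm{Tr}\big(b\,p_w(a)\big),\qquad(a,b)\in\mathbb F_Q^2.$$
If $w\neq w'$, then $p_w(a)\ne p_{w'}(a)$ for some $a$. Varying $b$ proves part 1.

For part 2, define
$$\delta_a(\zeta)=\mathbb E_b\big([\mathrm{Tr}(b\zeta)\in T_{a,b}]-|T_{a,b}|/64\big).$$
Let $\zeta$ be uniform on a nonempty set $Z\subseteq\mathbb F_Q$, and let $\pi_b$ be the law of $\mathrm{Tr}(b\zeta)$. Two distinct elements collide for a $1/64$ fraction of the $b$. Hence $\mathbb E_b\|\pi_b-\mathrm{unif}\|_2^2\le1/|Z|$, and Cauchy–Schwarz gives
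$$|\mathbb E_\zeta\,\delta_a(\zeta)|\le8/\sqrt{|Z|}.$$
Apply this to the sets where $\delta_a>\varepsilon/2$ and where $\delta_a<-\varepsilon/2$. For each $a$, at most $512/\varepsilon^2$ values $\zeta$ have $|\delta_a(\zeta)|>\varepsilon/2$.

Compute all such points $(a,\zeta)$. There are $K\le512Q/\varepsilon^2$ of them. If $w$ satisfies the inequality in part 2, then $\mathbb E_a|\delta_a(p_w(a))|>\varepsilon$. Since $|\delta_a|\le1$, the polynomial $p_w$ passes through more than $\varepsilon Q/2\ge\sqrt{mK}$ of the points. It is therefore listed. ∎

### D.2 Proof of Lemma 5

**Integration by parts.** On Laurent polynomials in $v$, let $\theta=v\,\frac{d}{dv}$. Define a linear functional by $\mathcal I(v^i)=1/(2i+1)$ for all $i\in\mathbb Z$. For an ordinary polynomial $p$, we have $\mathcal I(p)=\int_0^1p(s^2)\,ds$. For every Laurent polynomial,
$$\mathcal I\big((2\theta+1)p\big)=p(1).\tag{6}$$

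**An auxiliary polynomial.** Put $\kappa=8D+1$ and define $G$ by
$$V^{L-D}\,G=\Big(\prod_{i=-D}^{7D}(2\theta+2i+1)\Big)V^{L-D+\kappa}.$$
The $\kappa$ operators commute, and each acts by
$$V^ap\ \longmapsto\ V^{a-1}\big(2a(\theta V)p+2V\theta p+(2i+1)Vp\big).$$
So $G=\sum_dG_dv^d$ is an integer polynomial of degree at most $3\kappa=\Delta$. Each step multiplies the sum of absolute coefficients by $O(N)$, so $|G_d|\le N^{O(D)}$. Also $G_0=\prod_i(2i+1)\ne0$.

We claim that for $0\le l\le D$,
$$\mathcal I\big(v^iV^{L-D+l}\,\theta^lG\big)=0\qquad(-D\le i\le7D-3l).\tag{7}$$

For $l=0$, write $V^{L-D}G=(2\theta+2i+1)p$, where $V$ divides $p$. Then $v^iV^{L-D}G=(2\theta+1)(v^ip)$, and (6) applies because $V(1)=0$.

For the inductive step, let $q=v^iV^{L-D+l+1}$ with $-D\le i\le7D-3(l+1)$. Applying (6) to $q\,\theta^lG$ gives
$$2\,\mathcal I\big(q\,\theta^{l+1}G\big)=-\mathcal I\big(((2\theta+1)q)\cdot\theta^lG\big).$$
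Here $(2\theta+1)q$ is $v^iV^{L-D+l}$ times a polynomial of degree at most 3. So the right side vanishes by induction, proving (7).

Expanding the factor $V^{D-l}$, which has degree $3(D-l)$, we obtain
$$\mathcal I\big(v^iV^L\,\theta^lG\big)=0\qquad(-D\le i\le4D,\ 0\le l\le D).\tag{8}$$

**The coefficients.** Put $M=L+D\ge\Delta$, and write $(a)_j$ for the falling factorial. Set
$$\gamma_d=(-1)^d\,G_d\;d!\;(M-d)_{\Delta-d}.$$
These integers have the required size, $\gamma_0\ne0$, and
$$\sum_d\gamma_d\binom Md(-v)^d=(M)_\Delta\,G(v).$$

For $0\le d\le M$ and $0\le j\le D$,
$$\binom L{d-j}=\binom Md\,q_j(d),\qquad q_j(d)=\frac{L!}{M!}\,(d)_j\,(M-d)_{D-j},$$
where both sides vanish if $d<j$ or $d-j>L$. Hence
$$U_j=(M)_\Delta\,(-v)^{-j}\,q_j(\theta)G.$$
The polynomial $q_j$ has degree $D$. So (8) gives $\mathcal I(v^iV^LU_j)=0$ for $0\le i\le4D$, as required. ∎

### D.3 Proof of Proposition 3

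**Part 1.** Let $w\ne w'$. By Lemma 4, the difference of their symbols takes every value along any row. In some block they therefore have the same position $p$ and opposite masks. No input is admissible for both.

The value $u_w(y)$ depends only on the number of negative payloads. For each of the $N+1$ possible numbers, a diagram reads the rows in order. It checks admissibility, verifies that number, computes $\chi$, and compares $C$ with $\chi u_w$ one digit at a time. Its width is $O(N)$.

**Part 2.** Flipping both bits of a share pair preserves admissibility and all payloads, and flips the parity $\sigma_r$ of its row. Choose one share pair in each row. The group generated by these flips moves $\sigma$ through all of $\{0,1\}^{J_2}$, visiting each value once.

Since $u_w$ is an integer with $|u_w|\le2^{J_2-1}$, the average of $\chi\cdot[C<\chi u_w]$ over an orbit is $2^{-J_2}u_w$.

Now take a product distribution for which the chosen flips preserve the probability of every admissible input. Admissibility and the payloads involve disjoint sets of bits, so
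$$\mathbb E\,h_w=2^{-J_2}\,\Pr[\text{admissible}]\;\mathbb E\,u_w.\tag{9}$$
The uniform distribution qualifies, with $\Pr[\text{admissible}]=4^{-N}$ and $\mathbb Eu_w=\gamma_0$.

**Part 3.** Fix $x$ and $z$, and put $s=1-2t$. Call a block *open* if $x$ and $z$ differ at all four of its positions.

In a given block, call a symbol $(p,\mu)$ *blocked* if $x_p=z_p\ne\mu_p$. In a block that is not open, at least $1/8$ of the symbols are blocked.

In an open block, put $\nu=z\oplus\mu$ and define
$$\eta_1=(-1)^{\nu_p},\qquad\eta_2=(-1)^{\nu_l\oplus\nu_{l'}},\qquad\eta_3=(-1)^{\nu_{p'}}.$$
Each sign is positive for exactly half of the symbols. Under $Y^t$, the two checks pass with probabilities $(1+\eta_1s)/2$ and $(1+\eta_2s^2)/2$, and the payload has mean $\eta_3s$.

Call a symbol *fair* if its block is open and $\eta_2=-1$. In that case, both admissible values of the share pair have probability $t(1-t)$.

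*The list.* Along a row, the symbols of $w$ form $c'(w)$ plus a constant. Along a column, they form $c''(w)$ plus a constant. Apply part 2 of Lemma 4 to all 64 translates of the following tests:

- in each row, "the symbol is blocked or fair";
- in each column, "the symbol is blocked";
- in each column and for each $a\in\{1,2,3\}$, "the block is open and $\eta_a=1$".

Output the union of the lists. This takes polynomial time.

Let $w$ be unlisted. If one of its symbols is blocked, then $h_w(Y^t)=0$ always, and we are done. So assume none is blocked.

*Consequences of the tests.* Each row test has density at least $1/8>1/9$. So every row contains a fair symbol. Choosing those share pairs shows that (9) holds for $Y^t$.

Summing the first column test over all columns shows that at most $8\varepsilon N$ blocks are not open. By the other column tests, each $\eta_a$ takes each of its two values in at least $N/2-5\varepsilon N\ge L$ open blocks.

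*The integrand.* For each $a$ separately, pair $L$ positive signs with $L$ negative signs, leaving $2D$ blocks. The signs $\eta_1$ and $\eta_2$ give
$$\Pr[\text{admissible}]=V(s^2)^L\,R(s),\qquad\deg R\le6D.$$
The signs $\eta_3$ give
$$\sum_dX^d\,\mathbb E\,e_d(\xi)=\prod_{j=1}^N(1+X\,\mathbb E\xi_j)=(1-s^2X^2)^L\sum_{l=0}^{2D}R_l(s)X^l,$$
where $\deg R_l\le2D$. Extracting the coefficients of the even powers of $X$ yields
$$\mathbb E\,u_w=\sum_{j=0}^DR_{2j}(s)\,U_j(s^2).$$

Substituting into (9), we get
$$\Lambda(h_w;x,z)=2^{-J_2-1}\sum_{j=0}^D\int_{-1}^1R(s)R_{2j}(s)\,V(s^2)^L\,U_j(s^2)\,ds.$$
Each product $RR_{2j}$ has degree at most $8D$. Its odd monomials contribute zero by symmetry, and its even monomials contribute zero by Lemma 5. Hence $\Lambda(h_w;x,z)=0$ for every unlisted $w$. ∎
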